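# A Short Proof of the Hard Core Representation and Perfect Simulation of Length-interacting Polygonal Markov Fields for β ≥ 2

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Van Lieshout & Schreiber (2007) represent the length-interacting Arak process, in a bounded window with empty boundary condition and for $\beta\ge2$, as a hard core marked point process whose marks are drawn by a random walk. They deduce that two samplers are exact. We give a short self-contained proof of both statements, in which the integral geometry is reduced to one triangular determinant. One rule in the recipe for the marks has to be corrected: the walk must end, rather than start, at the leftmost vertex of the contour. We show that the printed recipe misses a set of contours of positive measure, and that the corrected one gives the only mark distribution for which the representation holds in every window.

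*Key words:* Arak process, clan of ancestors, coupling from the past, hard core process, polygonal Markov field, random walk representation

## 1. Introduction

The polygonal Markov fields of Arak & Surgailis (1989) with nodes of order 2 are random collections of disjoint polygons in the plane. Schreiber (2005) described their length-interacting versions as Poisson processes of contours conditioned on disjointness. Van Lieshout & Schreiber (2007) made this description algorithmic for bounded windows, empty boundary condition and inverse temperature $\beta\ge2$. Their lemma 1 identifies the field with a hard core marked point process of activity $4\pi$, with marks produced by a killed random walk. Their lemma 2 states that coupling from the past and the clan of ancestors method then sample the field exactly. Theorems 1 and 2 below are these two results, with the correction explained presently.

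The original proof calculates with infinitesimal probability elements. It draws on other papers for the contour description, the finiteness of the contour measure, two formulae of integral geometry, and the theory of perfect simulation for locally stable marked point processes. The closest later treatment known to us is Schreiber (2008, section 8), which carries the same construction over to non-homogeneous fields.

The present proof assumes none of those results. Its idea is to describe a contour by the variables that the walk draws, namely directions and leg lengths. For fixed directions, the positions of the edge lines are linear functions of the starting point and the lengths, with a block triangular matrix. The determinant is the product of sines that also appears in the density of the turning angles. Comparing the two expressions identifies the mark distribution and the constant $4\pi$ together.

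The correction concerns the way in which the walk is closed into a loop. The walk stops when it hits a half-line issuing from its starting point. In the printed recipe, the loop is kept only if the *starting* point is its leftmost vertex. Some non-convex contours can never arise in this way, because the walk would meet the half-line too early, and so the two lemmas are false as literally stated. We keep the loop if the *stopping* point is its leftmost vertex, so that the unused part of the half-line lies to the left of the contour. The walk, its rates, the acceptance probability, the activity, the range of $\beta$ and the two samplers are otherwise unchanged. Nothing is lost by the change: by proposition 1, no other mark distribution makes the representation true in all windows.

The walk and the closing half-line are due to Schreiber (2005, 2006) and Van Lieshout & Schreiber (2007). Step 3 of our first proof rederives the contour description of Schreiber (2005, section 2.2). Sine Jacobians for lines are classical (Santaló, 1976), and Arak *et al.* (1993) use a related passage from lines to vertices. The proof of theorem 2 specializes ideas of Kendall & Møller (2000) and Fernández *et al.* (2002), and we claim no novelty for it.

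Section 2 fixes the notation. The representation is proved in section 3 and the exactness of the samplers in section 4. Section 5 concludes.

## 2. Polygonal fields and hard core processes

Throughout, $D\subset\mathbb R^2$ is a non-empty bounded open set of area $|D|$, and $\beta\ge2$. No regularity of $\partial D$ is needed. Spaces of polygons carry the Borel $\sigma$-field of the Hausdorff distance. Test functions are non-negative and measurable, and $\propto$ denotes equality up to a factor that does not depend on the test function.

### 2.1. The length-interacting Arak process

For an angle $\alpha$ modulo $2\pi$ and $p\in\mathbb R$, put
$$u(\alpha)=(\cos\alpha,\sin\alpha),\qquad l(\alpha,p)=\{z:\det(u(\alpha),z)=p\}.$$
Each line has two such descriptions, $(\alpha,p)$ and $(\alpha+\pi,-p)$, one for each direction along it. The standard invariant measure $\mu$ on lines is $d\alpha\,dp$, with one description chosen for each line. The choice does not matter, since exchanging the descriptions preserves $d\alpha\,dp$.

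A *contour* is a simple closed polygonal curve with no two edges on a common line. Let $\Gamma_D(l_1,\dots,l_N)$ be the set of unions of disjoint contours in $D$ having exactly $N$ edges, one on each of the distinct lines $l_1,\dots,l_N$. Write $\ell$ for length. The length-interacting Arak process $\mathcal A_D^{[\beta]}$ is defined by summing over these configurations with weight $e^{-(\beta+2)\ell}$, and averaging over a Poisson process of lines hitting $D$ with intensity $\mu$. Written out, the definition is
$$\mathbb E f(\mathcal A_D^{[\beta]})\ \propto\ \sum_{N\ge0}\frac1{N!}\int\sum_{\gamma\in\Gamma_D(l_1,\dots,l_N)}f(\gamma)\,e^{-(\beta+2)\ell(\gamma)}\,\mu(dl_1)\cdots\mu(dl_N).\tag{1}$$

### 2.2. Hard core marked point processes

The *leftmost vertex* $\imath[\theta]$ of a contour $\theta$ is its lexicographically smallest point. Ties in the first coordinate occur only on null sets, so the way they are broken has no effect on the laws below. The mark space $\mathcal C_0$ consists of the contours with $\imath[\theta]=0$ and the empty set. The *shifted mark* of $\xi=(x,\theta)\in D\times\mathcal C_0$ is $x+\theta$.

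Say that $\xi$ *fits* a finite configuration $\eta$ of marked points if its shifted mark lies in $D$ and misses all shifted marks of $\eta$. Let $H$ be the indicator that a family of sets is pairwise disjoint and contained in $D$. We apply $H$ to configurations through their shifted marks, so that
$$H(\eta\cup\{\xi\})=H(\eta)\,\mathbf 1\{\xi\text{ fits }\eta\}.\tag{2}$$

Given a probability measure $\nu$ on $\mathcal C_0$, let $\mathcal Y_\nu$ be the marked point process with Papangelou conditional intensity
$$\lambda(\xi;\eta)=4\pi\,\mathbf 1\{\xi\text{ fits }\eta\}$$
with respect to $dx\,\nu(d\theta)$. This means that adding $\xi$ to $\eta$ multiplies the density, relative to the unit rate Poisson process with independent $\nu$-marks, by $\lambda(\xi;\eta)$. With $\kappa(d\xi)=4\pi\,dx\,\nu(d\theta)$ on $D\times\mathcal C_0$, relation (2) gives
$$\mathbb E h(\mathcal Y_\nu)\ \propto\ \sum_{k\ge0}\frac1{k!}\int (hH)(\{\xi_1,\dots,\xi_k\})\,\kappa(d\xi_1)\cdots\kappa(d\xi_k).\tag{3}$$
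Thus $\mathcal Y_\nu$ is the Poisson process with finite intensity measure $\kappa$, conditioned on $H=1$.

## 3. The marked point process representation

Let $\Theta_*^{[\beta]}$ be the law of the mark produced as follows.

1. Draw independently a uniform angle $\alpha_0$, increments $\alpha_j-\alpha_{j-1}$, $j\ge1$, with density $|\sin\phi|/4$ on $(0,2\pi)$, and exponential lengths $R_1,R_2,\dots$ of rate 4.
2. Let $Z_t$ start at 0 and move at unit speed, its $j$th leg having direction $\alpha_j$ and length $R_j$. Kill it when it hits its own past, and also at the ring of an independent exponential clock of rate $\beta-2$.
3. Let $\tau$ be the first time at which $Z$ hits the half-line $l^*=\{-s\,u(\alpha_0):s>0\}$. If this happens before killing, let $\theta_*$ be the union of the path up to time $\tau$ and the segment $[Z_\tau,0]$.
4. If $\theta_*$ is defined and $\imath[\theta_*]=Z_\tau$, output $\theta_*-Z_\tau$ with probability $e^{-(\beta+2)|Z_\tau|}$. In every other case output $\emptyset$.

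Almost surely no two of the directions are parallel, so $\theta_*$ is a contour when it is defined. The procedure ends almost surely, even for $\beta=2$, because the events that leg $3i+3$ crosses leg $3i+1$, $i\ge0$, are independent and have the same positive probability.

The walk and the half-line have the same joint law as in Van Lieshout & Schreiber (2007). The one difference is in rule 4, where they require $\imath[\theta_*]=0$ and output $\theta_*$.

**Theorem 1**

*Let $D$ be non-empty, bounded and open, let $\beta\ge2$, and let $\nu=\Theta_*^{[\beta]}$ be given by rules 1–4. Then the union of the shifted marks of $\mathcal Y_\nu$ has the law of $\mathcal A_D^{[\beta]}$.*

*Proof.* A *listing* of a contour is the sequence $(l_0,\dots,l_n)$ of its edge lines, in the order met on going round it from its leftmost vertex. Each contour has exactly two listings. A listing determines the contour, whose vertices are the intersections of cyclically consecutive lines. Define a measure $\Theta^{[\beta]}$ on contours by
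$$\int g\,d\Theta^{[\beta]}=\frac12\sum_{n\ge2}\int_{\text{listings}}g(\theta)\,e^{-(\beta+2)\ell(\theta)}\,\mu(dl_0)\cdots\mu(dl_n),\tag{4}$$
where $\theta$ is the contour listed.

*Step 1: coordinates for a listing.* Let $\alpha_j$ and $r_j$ be the direction of travel and the length of the edge on $l_j$, and write $u_j=u(\alpha_j)$. Edge 0 runs from $x=\imath[\theta]$ to $y=x+r_0u_0$. Put
$$w=(\alpha_0,\dots,\alpha_n,r_1,\dots,r_{n-1}),$$
and let $W_n$ be the set of all $w$ that arise from listings. Then $l_j=l(\alpha_j,p_j)$, where
$$p_j=\det\Big(u_j,\ y+\sum_{1\le i<j}r_iu_i\Big),\qquad j=0,\dots,n.\tag{5}$$
Hence $(y,w)$ determines the listing, and varying $y$ translates it. Listings with $n+1$ lines therefore correspond one-to-one to points of $\mathbb R^2\times W_n$. The shape $\theta_w=\theta-x$ and the lengths $r_0,r_n$ depend on $w$ only.

For fixed directions, (5) is a linear map from $(y,r_1,\dots,r_{n-1})$ to $(p_0,\dots,p_n)$. It is block triangular. Indeed, $(p_0,p_1)$ depends on $y$ alone, with determinant $\det(u_0,u_1)$, and for $j\ge2$ the last variable in $p_j$ is $r_{j-1}$, with coefficient $\det(u_j,u_{j-1})$. Its absolute determinant is thus
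$$J(w)=\prod_{j=1}^n|\sin(\alpha_j-\alpha_{j-1})|.$$
Since $y-x$ depends only on $w$, on the set of listings we have
$$\mu(dl_0)\cdots\mu(dl_n)=J(w)\,dy\,dw=J(w)\,dx\,dw.\tag{6}$$

*Step 2: the law of a mark.* Up to a null event, rules 1–4 output a contour with $n+1$ edges if and only if

- (a) $w=(\alpha_0,\dots,\alpha_n,R_1,\dots,R_{n-1})$ belongs to $W_n$;
- (b) $R_n\ge r_n$;
- (c) the clock has not rung by time $r_1+\dots+r_n$, and the random acceptance in rule 4 succeeds.

In that case the output is $\theta_w$.

For necessity, go round $\theta_*$ from $Z_\tau$, first along $l^*$ to 0 and then along the walk. This gives a listing with coordinates $(y,w)=(0,w)$.

For sufficiency, note that under (a) and (b) the walk follows edges $1,\dots,n$ of the contour with coordinates $(0,w)$, towards its leftmost vertex $x$. As the contour is simple, after leaving 0 the walk meets neither its own past nor edge 0 until it reaches $x$. The rest of $l^*$ prolongs edge 0 beyond $x$. Its points are lexicographically smaller than $x$, so it misses the contour. Hence $Z_\tau=x$, as rule 4 requires.

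By rule 1, the vector $w$ has density
$$\frac1{2\pi}\cdot\frac{J(w)}{4^n}\cdot4^{n-1}e^{-4(r_1+\dots+r_{n-1})}.$$
Given $w\in W_n$, conditions (b) and (c) hold with probability
$$e^{-4r_n}\cdot e^{-(\beta-2)(r_1+\dots+r_n)}\cdot e^{-(\beta+2)r_0}.$$
The product of these two expressions is $(8\pi)^{-1}J(w)\,e^{-(\beta+2)\ell(\theta_w)}$. Comparison with (4) and (6) yields
$$\int g\,d\Theta^{[\beta]}=4\pi\int_{\mathbb R^2}\int_{\theta\ne\emptyset}g(x+\theta)\,\Theta_*^{[\beta]}(d\theta)\,dx.\tag{7}$$

*Step 3: several contours.* If a configuration $\gamma$ in (1) has $k$ contours, its $N$ lines can be arranged as $k$ successive listings, one for each contour, in exactly $2^kk!$ ways. Replace the term for $\gamma$ by a sum over these arrangements, each with weight $1/(2^kk!)$. An arrangement is specified by a permutation of the lines and $k$ block lengths, and these data determine $\gamma$.

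By symmetry of the product measure, all $N!$ permutations give the same integral, which cancels $1/N!$. What remains is an integral over $k$ listings of arbitrary lengths, subject to $H=1$. The requirement that the lines be distinct excludes only a null set. Assigning one factor $1/2$ to each listing and using (4), we find that the right-hand side of (1) equals
$$\sum_{k\ge0}\frac1{k!}\int f(\theta_1\cup\dots\cup\theta_k)\,H(\theta_1,\dots,\theta_k)\,\Theta^{[\beta]}(d\theta_1)\cdots\Theta^{[\beta]}(d\theta_k).\tag{8}$$

Now take the Poisson process with intensity $\kappa$ and discard its points with empty marks, which affect neither $H$ nor the union. By (7), the remaining shifted marks form a Poisson process whose intensity is $\Theta^{[\beta]}$ restricted to $\{\imath[\theta]\in D\}$. This set has mass at most $4\pi|D|$ and includes every contour in $D$. So (8) is finite for $f=1$, and the expectation of $f$ of the union, given $H=1$, is proportional to (8). Proportional probability laws are equal. ∎

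The next statement is not used in either theorem. It explains why rule 4 differs from the printed one.

**Proposition 1**

*Let $\beta\ge2$.*

1. *If the conclusion of theorem 1 holds for a mark distribution $\nu$ in all squares $D=(-m,m)^2$, then $\nu=\Theta_*^{[\beta]}$.*
2. *If rule 4 instead requires $\imath[\theta_*]=0$ and outputs $\theta_*$, with $\tau$ still the first hitting time of $l^*$, then the conclusion fails in every window $D$.*

*Proof.* Let $B$ be a measurable set of contours in $D$. Divide the probability that the field is a single contour from $B$ by the probability that it is empty. Computing this ratio from (3) and from (8), we see that the conclusion of theorem 1 forces
$$4\pi\int_D\nu\{\theta:x+\theta\in B\}\,dx=\Theta^{[\beta]}(B).\tag{9}$$

For the first claim, fix a measurable $C\subseteq\mathcal C_0\setminus\{\emptyset\}$. Let $B$ consist of the contours $\theta\subset D$ with $\imath[\theta]\in[0,1]^2$ and $\theta-\imath[\theta]\in C$. As $m\to\infty$, (9) and (7) give $\nu(C)=\Theta_*^{[\beta]}(C)$.

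For the second, consider the pentagon with successive vertices
$$(0,0),\quad(2,1),\quad(3,3),\quad(3,-3),\quad(2,-1).$$
To produce it from its leftmost vertex, the walk must trace four edges, with $l^*$ containing the fifth. Then $l^*$ passes through $(2,\pm1)$ and crosses the vertical edge at $(3,\pm3/2)$. The walk is stopped there, before completing the pentagon, whichever way round it goes. The obstruction persists under scaling, translation and small perturbations of the five lines. Hence there is a set $B$ of contours in $D$ for which the left-hand side of (9) is zero, while the right-hand side is positive by (4). ∎

## 4. Perfect simulation by birth-and-death processes

From now on $\nu=\Theta_*^{[\beta]}$. Let marked points be born according to a Poisson process with intensity $\kappa(d\xi)\,dt$, $t\in\mathbb R$, and give them independent exponential lifetimes of rate 1. Write $F(t)$ for the set alive at time $t$. Then $F$ is stationary and $F(0)$ is Poisson with intensity $\kappa$. Reflecting the life intervals in time preserves their law, so $F$ can be generated backwards from $F(0)$ with the same birth and death rates. The two samplers of Van Lieshout & Schreiber (2007) read as follows.

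**Algorithm 1 (coupling from the past).** *For $T=1,2,4,\dots$, using the same realization of $F$ throughout:*

1. *Put $L(-T)=\emptyset$ and $U(-T)=F(-T)$.*
2. *Follow $F$ forwards to time 0, removing dying points from $L$ and $U$. Add a point born at time $t$ to $L$ if it fits $U(t-)$, and to $U$ if it fits $L(t-)$.*
3. *If $L(0)=U(0)$, stop and return this configuration.*

The *parents* of a point are the other points alive at its birth whose shifted marks meet its own.

**Algorithm 2 (clan of ancestors).**

1. *Start with the clan $F(0)$ and follow $F$ backwards. On passing the birth of a clan member, add its parents to the clan. Stop when the births of all members have been passed.*
2. *Follow the clan forwards, starting from the empty configuration. Admit a member at its birth if it fits the current configuration, and remove it at its death.*
3. *Return the configuration at time 0.*

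**Theorem 2**

*Under the assumptions of theorem 1, both algorithms stop almost surely and return the same configuration. It has the law of $\mathcal Y_\nu$, so the union of its shifted marks has the law of $\mathcal A_D^{[\beta]}$.*

*Proof.* The number of points of $F(-t)$ is an irreducible Markov chain with a stationary Poisson distribution, and is therefore recurrent. So, almost surely, $F(\sigma)=\emptyset$ for arbitrarily negative times $\sigma$.

From such a time, run a process $X$ that starts empty, admits each newborn point of $F$ that fits it, and loses points when they die. Since $X\subseteq F$, it is empty whenever $F$ is. Different choices of $\sigma$ are thus consistent, and $X(t)$ is defined for all $t$. Fix one such $\sigma<0$. We show that both algorithms return $X(0)$, and then identify its law.

In algorithm 1, the inclusions $L\subseteq X\subseteq U\subseteq F$ hold at time $-T$. They survive each birth and death, because a point that fits a configuration fits all its subsets. Any output therefore equals $X(0)$. Once $-T\le\sigma$, both $L$ and $U$ are empty at time $\sigma$ and make identical decisions afterwards, so the algorithm stops.

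In algorithm 2, no life interval contains $\sigma$, so all clan members are born in $(\sigma,0]$ and the clan is finite. Whether a given member enters $X$ depends only on which of its parents did, and these are earlier members. By induction in order of birth, the algorithm makes the same decisions on the clan as $X$. As the clan contains $F(0)$, the output is $X(0)$.

Let $\Pi$ be the law of $\mathcal Y_\nu$. From (2) and (3), on shifting the summation index by one,
$$\iint h(\eta,\xi)\,\mathbf 1\{\xi\text{ fits }\eta\}\,\kappa(d\xi)\,\Pi(d\eta)=\int\sum_{\xi\in\eta}h(\eta\setminus\{\xi\},\xi)\,\Pi(d\eta).$$
This is detailed balance for the dynamics of $X$. The dynamics does not explode, since births are proposed at the finite rate $4\pi|D|$. Hence $\Pi$ is invariant: applying the identity once for each jump shows that, under initial law $\Pi$, a path and its time reversal have the same weight.

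Finally, start a process $X'$ at time $-2T$ from an independent sample of $\Pi$, with fresh exponential lifetimes of rate 1. Offer it the subsequent births of $F$ under the same admission rule. Then $X'(0)$ has law $\Pi$. Suppose that its initial points have all died by time $-T$ and that $F$ is empty at some time in $[-T,0]$. At that time $X$ and $X'$ are both empty, so $X'(0)=X(0)$. The probability of this event tends to 1 as $T\to\infty$. Therefore $X(0)$ has law $\Pi$, and theorem 1 gives the last assertion. ∎

## 5. Conclusion

For $\beta\ge2$, a bounded window and empty boundary condition, the hard core representation follows from the triangular system (5) and a count of listings. The exactness of both samplers then follows from the returns of the dominating process to the empty configuration. Closing the walk at the leftmost vertex ensures that every contour can be traced in both directions, which is what (7) requires.

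The assumption $\beta\ge2$ is used only to make the killing rate $\beta-2$ non-negative. We make no claim about smaller $\beta$ or about running times.
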